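# A Short Proof of Polynomial-Time Separation for a Superclass of Simple Comb Inequalities

Claude

*Autonomous unpublished manuscript*

Fleischer, Letchford, and Lodi proved that the *simple domino parity* inequalities for the traveling salesman problem, which include all simple comb inequalities, can be separated in polynomial time at any point of the subtour elimination polytope. We give a short proof of their theorem. Deleting a vertex from such a point leaves a convex combination of spanning trees. An averaging argument yields polynomially many ways of choosing one tree per deleted vertex, and in one of them all teeth of a given violated inequality are fundamental cuts. One minimum odd cut computation per choice then finds a most violated inequality. The proof needs no uncrossing, no enumeration of near-minimum cuts, and no case distinction between teeth. A separate argument, which does use these tools, finds a violated inequality in $\mathcal O(n^2m^2)$ time, where $n$ and $m$ count the vertices and edges of the support graph. This is within the bound of Fleischer et al.

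*Key words*: traveling salesman problem; cutting planes; separation; spanning trees

*MSC2000 subject classification*: Primary: 90C57; secondary: 90C27

## 1. Introduction.

The *symmetric traveling salesman problem* (STSP) asks for a cheapest tour, or Hamiltonian cycle, in a complete graph $G=(V,E)$ on $n\ge 3$ vertices. We write $E(S)$ for the set of edges inside $S\subseteq V$, $\delta(S)$ for the set of edges leaving $S$, and $E(S:T)$ for the set of edges between disjoint sets $S$ and $T$. For $x\in\mathbb R^E$ and $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$, and abbreviate $x(E(S:T))$ to $x(S:T)$. Braces around single vertices are often dropped. The incidence vector of every tour satisfies

$$x(\delta(i))=2\qquad (i\in V),\tag{1}$$

$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge 0\qquad(e\in E).\tag{3}$$

This system defines the *subtour elimination polytope* $\mathrm{SEP}(n)$. In the presence of the *degree equations* (1), the *subtour elimination constraint* (2) is equivalent to $x(\delta(S))\ge2$.

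A *comb* consists of a set $H\subset V$ and an odd number $t\geq3$ of disjoint sets $T_1,\dots,T_t$, each meeting both $H$ and $V\setminus H$. It gives the inequality of Grötschel and Padberg [9]:

$$x(E(H))+\sum_{j=1}^t x(E(T_j))\le |H|+\sum_{j=1}^t|T_j|-\lceil 3t/2\rceil.\tag{4}$$

DEFINITION 1.1. A comb and its inequality are *simple* if, for every $j$, at least one of $T_j\cap H$ and $T_j\setminus H$ is a single vertex.

To *separate* a class of inequalities at a point $x^*$ is to find a member of the class that $x^*$ violates, or to determine that there is none. Throughout, $x^*$ is a rational point of $\mathrm{SEP}(n)$. Its *support graph* $G^*=(V,E^*)$ consists of the $m\ge n$ edges with $x^*_e>0$. The earlier results on comb separation most relevant here are as follows.

- Padberg and Rao [19] used minimum odd cuts to separate the 2-matching inequalities, in which every $T_j$ has two vertices.
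- Carr [4] treated combs with $t$ fixed.
- Fleischer and Tardos [8] found maximally violated combs when $G^*$ is planar. Caprara et al. [3] found maximally violated members of a larger class for arbitrary $G^*$.
- Letchford [15] introduced the *domino parity* (DP) inequalities, which generalize combs, and separated them when $G^*$ is planar.
- Fleischer et al. [7], building on Letchford and Lodi [16], separated the *simple* DP inequalities (defined in §2) for arbitrary $G^*$, in $\mathcal O(n^2m^2\log(n^2/m))$ time.
- In a recent preprint, Finet and Drouin-Touchette [6] show that separating general comb inequalities is $\mathcal{NP}$-hard, even at half-integral points of $\mathrm{SEP}(n)$.

Our purpose is to give a short proof of the main theorem of [7], in the following form.

THEOREM 1.1. *The simple DP inequalities are valid for the STSP and include all simple comb inequalities. There is a polynomial-time algorithm that, given a rational $x^*\in\mathrm{SEP}(n)$, finds a most violated simple DP inequality or determines that none is violated.*

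The proof of polynomiality in [7] obtains candidate teeth by enumerating near-minimum cuts and divides them into light and heavy ones. It shows that light teeth with a common root do not cross and that used teeth need not share a root. It then searches in two stages. We replace all of these steps by one averaging argument over spanning trees. The outside results we need are the description of the spanning tree polytope, the algorithmic form of Carathéodory's theorem, and the minimum odd cut algorithm.

The ingredients have a history. Held and Karp [11] connected $\mathrm{SEP}(n)$ with spanning trees on all vertices but one, and Karger [13] used tree packings to locate small cuts. The estimate in Lemma 3.2 is the one used for narrow cuts in the path TSP (An et al. [1], Vygen [20]). Karlin et al. [14] combine similar estimates by a union bound. The graph in §4 is essentially the witness graph of [7], which comes from Caprara and Fischetti [2]. What appears to be new is the observation that trees obtained from $x^*$, coupled over all deleted vertices by a single parameter, supply all the teeth of a violated inequality at once.

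For completeness, we also recover the running time of [7].

THEOREM 1.2. *At any $x^*\in\mathrm{SEP}(n)$, the simple DP inequalities can be separated with $\mathcal O(n^2m^2)$ arithmetic operations.*

The logarithmic factor of [7] disappears only because we use the later maximum flow algorithm of Orlin [18].

Section 2 defines the inequalities, §3 contains the averaging argument, and §4 completes the proof of Theorem 1.1. Section 5 proves Theorem 1.2 and is not needed for Theorem 1.1. We close with two remarks in §6.

## 2. Simple DP inequalities and their slacks.

The material in this section is from [2] and [7], with proofs included. Write $V_i=V\setminus\{i\}$.

DEFINITION 2.1. A *tooth* is a pair $(i,S)$ with $\emptyset\neq S\subsetneq V_i$. We call $i$ its *root* and $S$ its *body*, and we put $S'=V_i\setminus S$.

Adding the constraints (2) for $S$ and $S\cup\{i\}$ gives the *tooth inequality*

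$$2x(E(S))+x(i:S)\le 2|S|-1.\tag{5}$$

By (1) we have $2|S|=2x^*(E(S))+x^*(\delta(S))$. The slack of (5) at $x^*$ is therefore

$$s(i,S)=x^*(\delta(S))-x^*(i:S)-1=x^*(S:S')-1\ \ge 0.\tag{6}$$

A *configuration* $(H,\mathcal T)$ consists of a set $H\subseteq V$ and a list $\mathcal T$ of teeth $(i_1,S_1),\dots,(i_t,S_t)$. It is *odd* if $t$ is odd. With $\triangle$ denoting symmetric difference, define

$$F=\delta(H)\,\triangle\,E(i_1:S_1)\,\triangle\cdots\triangle\,E(i_t:S_t),\qquad w(H,\mathcal T)=x^*(F)+\sum_{k=1}^t s(i_k,S_k).$$

We call $w(H,\mathcal T)$ the *weight* of the configuration.

Given an odd configuration, add up the degree equations for $H$, the tooth inequalities for $\mathcal T$, and the inequalities $-x_e\le0$ for $e\in F$. The sum $ax\le b$ has even coefficients and an odd right-hand side. Hence every tour satisfies

$$\tfrac12\,ax\le \tfrac12\,(b-1).\tag{7}$$

DEFINITION 2.2. The *simple DP inequalities* are the inequalities (7) given by odd configurations without repeated teeth.

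These are the $\{0,\frac12\}$-cuts obtained from (1) and (5), and they form the class separated in [7]. Since $b-ax^*=w(H,\mathcal T)$, we have:

PROPOSITION 2.1. *At $x^*$, the left-hand side of* (7) *exceeds the right-hand side by $(1-w(H,\mathcal T))/2$. In particular,* (7) *is violated if and only if $w(H,\mathcal T)<1$.*

PROPOSITION 2.2. *Every simple comb inequality is a simple DP inequality.*

PROOF. For each $j$, choose $i_j\in T_j$ so that $\{i_j\}$ equals $T_j\cap H$ or $T_j\setminus H$, and let $S_j=T_j\setminus\{i_j\}$. The sets $E(i_j:S_j)$ are disjoint subsets of $\delta(H)$, so $F$ is the rest of $\delta(H)$. The sum $ax\le b$ is then

$$2x(E(H))+2\sum_j x(E(T_j))\le 2|H|+2\sum_j|T_j|-3t,$$

and (7) is (4). □

Two operations preserve $F$ and the parity of a configuration.

First, we may replace $(i,S)$ by $(i,S')$ and $H$ by $H\triangle\{i\}$. By (6), the weight does not change. We therefore regard $(i,S)$ and $(i,S')$ as the same tooth, with two possible bodies.

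Second, we may delete two copies of the same tooth, which does not increase the weight.

Our task is thus to find an odd configuration of minimum weight whenever that minimum is below one, and we may assume that it has no repeated teeth.

## 3. Teeth as cuts of spanning trees.

We use two classical facts.

- For a finite set $W$, the convex hull of the spanning trees on $W$ consists of the vectors $z\ge0$ with $z(E(W))=|W|-1$ and $z(E(S))\le|S|-1$ for all nonempty $S\subseteq W$ (Edmonds [5]).
- A rational point of a 0-1 polytope over which one can optimize in polynomial time can be written, in polynomial time, as a convex combination of affinely independent vertices (Grötschel et al. [10, Theorems 6.4.9 and 6.5.11]).

LEMMA 3.1. *For each $i\in V$, the restriction of $x^*$ to $E(V_i)$ can be written in polynomial time as a convex combination of at most $m$ spanning trees on $V_i$.*

PROOF. By (1), $x^*(E(V_i))=n-2=|V_i|-1$. Together with (2) and (3), this puts the restriction in the spanning tree polytope, over which the greedy algorithm optimizes. The trees in the decomposition are affinely independent and use only edges of $G^*-i$. There are fewer than $m$ such edges, so there are at most $m$ trees. □

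For each $i$, divide $[0,1)$ into intervals of the form $[\alpha,\beta)$ whose lengths are the coefficients of this convex combination. Let $Q_i(\theta)$ be the tree whose interval contains $\theta$. Let $\Theta$ be the set of left endpoints of all these intervals, over all $i$, so that $|\Theta|\le nm$.

An edge of a spanning tree on $V_i$ *displays* the tooth $(i,S)$ if deleting it splits $V_i$ into $S$ and $S'$. We then also say that the tree displays the tooth. This happens precisely when the tree has exactly one edge in $E(S:S')$.

LEMMA 3.2. *The set of $\theta\in[0,1)$ for which $Q_i(\theta)$ does not display $(i,S)$ has measure at most $s(i,S)$.*

PROOF. Let $c(\theta)$ be the number of edges of $Q_i(\theta)$ in $E(S:S')$. Then $c(\theta)\ge1$ always, and $c(\theta)\ge2$ when the tooth is not displayed. By (6),

$$\int_0^1 (c(\theta)-1)\,d\theta=x^*(S:S')-1=s(i,S).\qquad\square$$

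THEOREM 3.1. *If $w(H,\mathcal T)<1$, then there is a $\theta\in\Theta$ such that every tooth $(i,S)$ in $\mathcal T$ is displayed by $Q_i(\theta)$.*

PROOF. The slacks of the teeth sum to less than one, so the exceptional sets of Lemma 3.2 do not cover $[0,1)$. Take a point outside all of them and round it down to the nearest element of $\Theta$. The rounding changes none of the trees. □

EXAMPLE. Let $x^*$ equal $\frac12$ on the triangles $\{1,2,3\}$ and $\{4,5,6\}$, equal $1$ on the edges $14$, $25$, $36$, and vanish elsewhere. Deleting vertex 1 leaves the average of the trees $\{25,36,23,45\}$ and $\{25,36,46,56\}$. The tooth $(1,\{4\})$ has slack $0$ and is displayed by both trees. The tooth $(1,\{2\})$ has slack $\frac12$ and is displayed only by the second.

## 4. Separation.

It remains to optimize over the teeth displayed by given trees. With §5 in mind, we allow slightly more general trees, at no cost to the proof.

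DEFINITION 4.1. An *$i$-tree* is a tree together with a placement of each vertex of $V_i$ on one of its nodes, such that deleting any edge splits $V_i$ into two nonempty sets $S$ and $S'$. That edge *displays* $(i,S)$.

Every spanning tree on $V_i$ is an $i$-tree. Given an $i$-tree $Q_i$ for each $i\in V$, we form a weighted graph $K$ from their disjoint union:

- Each *tree edge* has as its weight the slack of the tooth it displays.
- For each $ij\in E^*$, a *link* of weight $x^*_{ij}$ joins the node of $Q_i$ that holds $j$ to the node of $Q_j$ that holds $i$.

LEMMA 4.1. *Let $D$ be a set of tree edges, and let $\mathcal T$ list the teeth they display. There is a bijection between the sets $H\subseteq V$ and the node sets $U$ for which the tree edges of the cut $\delta_K(U)$ are exactly those of $D$. Under this bijection, $\delta_K(U)$ has weight $w(H,\mathcal T)$.*

PROOF. In each $Q_i$, exactly two node sets have boundary $D\cap Q_i$, and they are complementary. A set $U$ as in the statement amounts to a choice of one of them for every $i$.

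Let $U_i$ consist of the vertices of $V_i$ that $Q_i$ places in $U$. Two vertices are separated by $U_i$ if and only if the path between their nodes has an odd number of edges of $D$. Hence $U_i$ is either the symmetric difference of the bodies in $\mathcal T$ with root $i$, or the complement of that set in $V_i$. Put $i$ in $H$ in the second case. This defines the bijection.

The link $ij$ is cut when exactly one of $j\in U_i$ and $i\in U_j$ holds. Equivalently,

$$|H\cap\{i,j\}|+|\{(i,S)\in\mathcal T: j\in S\}|+|\{(j,S)\in\mathcal T: i\in S\}|$$

is odd, which says that $ij\in F$. So the links in the cut weigh $x^*(F)$, and the tree edges contribute the slacks. □

Call a cut of $K$ *odd* if it contains an odd number of tree edges. Let $O$ be the set of nodes that have odd degree in their own tree. Then $\delta_K(U)$ is odd if and only if $|U\cap O|$ is odd. Since the weights are nonnegative, the algorithm of Padberg and Rao [19] finds a minimum-weight cut of this kind with at most $|O|$ maximum flow computations.

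The separation algorithm is as follows.

> **TreeSep**$(x^*)$
>
> 1. For each $i\in V$, decompose $x^*$ on $V_i$ into spanning trees.
> 2. For each $\theta\in\Theta$, build $K$ from the trees $Q_i(\theta)$, $i\in V$, and find a minimum odd cut.
> 3. If the lightest cut found has weight below one, output the inequality of its configuration. Otherwise, report that no inequality is violated.

PROOF OF THEOREM 1.1. Validity and the containment of simple combs were shown in §2. By Lemma 4.1, each cut found in Step 2 gives an odd configuration of the same weight. Its teeth are distinct, because different edges of a spanning tree display different teeth. By Proposition 2.1, any output is a violated simple DP inequality.

Conversely, suppose that some simple DP inequality is violated. Take an odd configuration of minimum weight without repeated teeth. Its weight is below one, so by Theorem 3.1 all of its teeth are displayed for some $\theta\in\Theta$. By Lemma 4.1, the graph built for this $\theta$ has an odd cut of that weight. Hence the output is a most violated inequality.

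The algorithm performs $n$ decompositions and at most $nm$ minimum odd cut computations, each on $n(n-1)$ nodes. It therefore runs in polynomial time. □

## 5. Reducing the running time.

We now prove Theorem 1.2. Following [7], call a tooth *light* if its slack is below $\frac12$, and *heavy* if its slack lies in $[\frac12,1)$. Lemmas 5.1(a) and 5.2 below are variants of Lemmas 4.3 and 5.2 of [7]. Our count of candidates and our treatment of heavy teeth differ from theirs. As a result, we need neither their linear bound on the number of light teeth nor their theorem on the circular structure of heavy teeth.

We use three further results.

- A nonnegatively weighted graph with $n$ vertices and minimum cut weight $\lambda>0$ has $\mathcal O(n^2)$ cuts of weight less than $3\lambda/2$ (Henzinger and Williamson [12]).
- If the graph has $m$ edges, these cuts can be listed in $\mathcal O(nm^2+n^3m)$ time (Nagamochi et al. [17]).
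- A maximum flow in a network with $\mathcal O(m)$ nodes and edges can be found in $\mathcal O(m^2)$ time (Orlin [18]).

### 5.1. A quadratic number of teeth.

The *size* of a tooth $(i,S)$ is $|S||S'|$. We say that $(i,R)$ *beats* $(i,S)$ if the vector

$$\bigl(\,s(i,R)+x^*(i:R\triangle S)-s(i,S),\quad |R||R'|-|S||S'|\,\bigr)\tag{8}$$

is lexicographically negative. Complementing both $R$ and $S$ leaves (8) unchanged, so whether a tooth is beaten does not depend on the choice of its body. An odd configuration is *extremal* if it has minimum weight and, subject to this, minimum total size.

LEMMA 5.1. *In an extremal configuration,* (a) *no two teeth have the same root, and* (b) *no tooth is beaten.*

PROOF. (a) Suppose that $(i,S)$ and $(i,T)$ both occur. They are different teeth, since otherwise both could be deleted. After complementing a body if necessary, $S\setminus T$ and $T\setminus S$ are both nonempty. By (6), $s(i,\cdot)+1$ is the cut function of $G^*-i$, and $s(i,R)\ge1-x^*(i:R)$ for every body $R$. Hence

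$$s(i,S)+s(i,T)\ge s(i,S\setminus T)+s(i,T\setminus S)\ge 2-x^*(i:S\triangle T).$$

Delete both teeth and replace $H$ by $H\triangle\{i\}$. This changes $F$ only on $E(i:V_i\setminus(S\triangle T))$, whose $x^*$-value is $2-x^*(i:S\triangle T)$. So the weight does not rise and the total size falls, a contradiction.

(b) Replacing $(i,S)$ by $(i,R)$ changes $F$ only on $E(i:R\triangle S)$. The weight thus rises by at most the first entry of (8), and the total size changes by the second entry. □

The *corners* of $S,T\subseteq V$ are $S\cap T$, $S\setminus T$, $T\setminus S$, and $V\setminus(S\cup T)$. The sets *cross* if all four corners are nonempty.

LEMMA 5.2. *Let $(i,S)$ and $(j,T)$ be teeth with $i\ne j$. Suppose that $S$ and $T$ cross and that no corner equals $\{i\}$ or $\{j\}$. Then at least one of the two teeth is beaten, and such a tooth can be identified in $\mathcal O(m)$ time.*

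PROOF. Let $X$ be the body of the first tooth that avoids $j$, and let $Y$ be the body of the second that avoids $i$. Then $Z=X\cap Y$ is a corner, $X\setminus Y$ is a corner with at most $i$ removed, and $Y\setminus X$ is a corner with at most $j$ removed. All three sets are therefore nonempty.

Compare $(i,X\setminus Y)$ with $(i,X)$, and $(j,Y\setminus X)$ with $(j,Y)$. By (6), the first entries of the two vectors (8) sum to

$$x^*(\delta(X\setminus Y))+x^*(\delta(Y\setminus X))-x^*(\delta(X))-x^*(\delta(Y))+2x^*(\{i,j\}:Z).$$

This equals $2x^*(\{i,j\}:Z)-2x^*(Z:V\setminus(X\cup Y))$. The second entries sum to $-2|Z|\,(n-1-|X\cup Y|)$.

Since $i,j\notin X\cup Y$, the first sum is nonpositive and the second is negative. So one of the two vectors is lexicographically negative. Both can be computed in $\mathcal O(m)$ time. □

LEMMA 5.3. *In $\mathcal O(n^3m)$ time one can compute a list of $\mathcal O(n^2)$ teeth, each of slack below one, that contains every unbeaten tooth of slack below one.*

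PROOF. By (6) and (1), $x^*(\delta(S))+x^*(\delta(S'))=2s(i,S)+4$. So a tooth of slack below one has a body whose cut weighs less than 3. The minimum cut of $G^*$ weighs 2. Hence there are $\mathcal O(n^2)$ such bodies, and they can be found in $\mathcal O(n^3m)$ time. Pair each of them with every root that gives a slack below one. This yields an initial list of $\mathcal O(n^3)$ teeth.

Call a set *busy* if it is currently listed with at least three roots. Suppose that two busy sets $S$ and $T$ cross. The roots of $S$ lie in the two corners outside $S$, so two of them share a corner. The same holds for $T$. Choosing $i$ from the first pair and $j\ne i$ from the second, we may apply Lemma 5.2 and delete a beaten tooth from the list.

Process the bodies one at a time, keeping the processed busy sets pairwise noncrossing. Compare each new body with each processed busy set. While the two cross and both are busy, delete a tooth as above.

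A family of pairwise noncrossing subsets of $V$ has $\mathcal O(n)$ members. So there are $\mathcal O(n^3)$ comparisons, of cost $\mathcal O(n)$ each, and $\mathcal O(n^3)$ deletions, of cost $\mathcal O(m)$ each. At the end, $\mathcal O(n)$ bodies have at most $n$ roots each, and the remaining $\mathcal O(n^2)$ bodies have at most two. □

### 5.2. Proof of Theorem 1.2.

Compute the list of Lemma 5.3. For each root $i$, choose the bodies of its listed light teeth so that they avoid one fixed vertex of $V_i$. By Lemma 3.2, any two of these teeth are displayed by a common spanning tree. Their bodies are therefore nested or disjoint. (We do not need to compute these spanning trees.)

Let $N_i$ be the set of neighbors of $i$ in $G^*$. Among those light teeth whose bodies have the same intersection with $N_i$, *retain* one of least slack. The intersections form a laminar family on $N_i$, so $\mathcal O(|N_i|)$ teeth are retained.

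Let $Q_i$ be the containment tree whose nodes are $V_i$ and the retained bodies, with each vertex placed on the smallest set that contains it. This $i$-tree displays exactly the retained teeth with root $i$. The graph $K$ built from these trees has $\mathcal O(m)$ nodes and edges, and it can be constructed in $\mathcal O(n^4)$ time.

> **Stage 1.** Find a minimum odd cut of $K$, if $K$ has an odd cut. If it weighs less than one, output its inequality and stop.
>
> **Stage 2.** For each listed heavy tooth $(r,S)$, build a graph $K_{r,S}$ in the same way as $K$, but with $Q_r$ replaced by a single edge $e$ displaying $(r,S)$. Find a minimum cut separating the ends of $e$. If it is odd and weighs less than one, output its inequality and stop.

If neither stage produces an output, report that no inequality is violated.

By Lemma 4.1, any output is a violated simple DP inequality. Now suppose that a violated inequality exists and that Stage 1 finds none. Take an extremal configuration. By Lemmas 5.1 and 5.3, its teeth are listed and have distinct roots.

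Replace each light tooth by its retained representative. This changes neither the roots nor $F\cap E^*$, and it does not increase the weight. Since Stage 1 failed, the configuration has a heavy tooth $(r,S)$. Since its weight is below one, it has no other heavy tooth. By Lemma 4.1, the graph $K_{r,S}$ thus has an odd cut $C^*$ that contains $e$ and weighs less than one.

The cut $C$ found for $(r,S)$ in Stage 2 also contains $e$ and weighs no more than $C^*$. Suppose that $C$ is not odd. Then $C\triangle C^*$ is an odd cut that avoids $e$, and its weight is less than

$$2\bigl(1-s(r,S)\bigr)\le1.$$

By Lemma 4.1, it gives an odd configuration of weight below one that uses only retained light teeth. Stage 1 would then have succeeded. Hence $C$ is odd, and Stage 2 produces an output.

Stage 1 takes $\mathcal O(m)$ maximum flow computations and Stage 2 takes $\mathcal O(n^2)$, each of cost $\mathcal O(m^2)$. Since $n\le m\le n^2$, the total, including Lemma 5.3, is $\mathcal O(n^2m^2)$. □

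## 6. Concluding remarks.

The averaging argument also has a randomized reading. Suppose that $x^*\in\mathrm{SEP}(n)$ violates some simple DP inequality (7) by $\varepsilon>0$. The slacks in a minimum-weight odd configuration then sum to at most $1-2\varepsilon$. By Lemma 3.2, a single minimum odd cut computation, for a uniformly random $\theta$, finds a most violated inequality with probability at least $2\varepsilon$.

As in [7], the inequality returned need not be a comb inequality, and we make no claim about separating the simple combs by themselves. Our proof also does not extend as it stands to general DP inequalities. It uses the fact that each tooth is a cut in one of only $n$ graphs $G^*-i$, which fails once the root may be an arbitrary vertex set. The hardness result of [6] does not settle the complexity of that larger class.
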